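\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cR}{{\cal R}}

\begin{document}

\title{Exact Form Factor of the Critical Rosenzweig-Porter Model\\
with Orthogonal and Symplectic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the spectral form factor of the Rosenzweig-Porter model at its
critical scaling, for real symmetric and for quaternion self-dual matrices.
The perturbation is Gaussian, and the unperturbed levels are independent with
a smooth, rapidly decreasing density. For every value of the coupling, the
limit of large matrix size is an explicit four-fold integral plus a boundary
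term. The integrand consists of algebraic functions, exponentials and complete
elliptic integrals. The limit is derived from an identity, valid at finite
size, for a Gaussian orthogonal or symplectic matrix in an arbitrary external
source. The proofs rest on the heat equation and need no group integral.
\end{abstract}

\maketitle

\section{Introduction}

The spectra of regular quantum systems typically resemble a Poisson sequence,
while those of chaotic systems follow the Wigner-Dyson ensembles. A matrix
model connecting the two was proposed in 1960 by Rosenzweig and Porter
\cite{RP}. It consists of the $N\times N$ matrices
\begin{equation}\label{model}
H=H_0+V,\qquad (H_0)_{ij}=\ep_i\delta_{ij},\qquad
{\cal P}(V)\propto\exp\Big(-\frac{\beta}{4t}\tr V^2\Big),
\end{equation}
where the numbers $\ep_i/N$ are independent of each other and of $V$, with a
common density $p$. The matrix $V$ is real symmetric ($\beta=1$), complex
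Hermitian ($\beta=2$) or quaternion self-dual ($\beta=4$, Kramers pairs being
counted once). Its off-diagonal elements have variance $t$.

Near the energy $NE$ the density of unperturbed levels is $\rho=p(E)$. The
statistics there is governed by the ratio $c=1/(2\pi\rho^2t)$ of the level
spacing to the golden rule width. It is of Wigner-Dyson type if $t$ grows like
a power of $N$ \cite{LSY}, and of Poisson type if $t$ decays like a power
\cite{SW}. The crossover takes place in the critical case, in which $t$ stays
fixed as $N\to\infty$.

For $\beta=2$ the critical two-level correlation function $R(s)$ is known
exactly \cite{Pandey,Guhr,KS}, owing to the Harish-Chandra--Itzykson--Zuber
integral and its supersymmetric version. Altland, Janssen and Shapiro
\cite{AJS} explained its structure diagrammatically, as Wigner-Dyson
correlations on top of a broadened Poisson autocorrelation. They expected
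similar behavior for $\beta=1,4$ and left these classes open. Yet $\beta=1$ is
the case that Rosenzweig and Porter posed, and the one relevant to most
experiments. Here one has expansions for weak coupling \cite{LS,YK} and replica
results for windows containing many levels \cite{replica}. The closest work is
that of Datta and Kunz \cite{DK}, who reduced the limiting generating function
to a finite set of integrals. They evaluated the two-level function for
$\beta=2$. For $\beta=1$ they met elliptic functions and postponed the
calculation. To our knowledge no explicit formula has appeared since (see the
review of analytical results in Ref.~\cite{Cadez}).

This paper gives such a formula for $\beta=1$ and $\beta=4$. We work with
\[
Z(k)=\tr e^{-ikH}
\]
and with the form factor $K$, the Fourier counterpart of $R(s)$.
Theorem~\ref{finite} expresses the average of $Z(k)\overline{Z(k')}$ over $V$
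as an integral whose dimension does not depend on $N$. It holds for every $N$,
every $H_0$ and $k>k'>0$. Theorem~\ref{limit} gives the critical limit for any
density $p$ in the Schwartz class, resolved in the macroscopic energy $E$. The
result is Eq.~(\ref{K}), valid for all $c>0$ and all positive times. Its
expansion shows that $K\to1$ at short times for every $c$, as in the unitary
class, and it yields the orthogonal and symplectic versions of the formula of
Ref.~\cite{AJS}.

\section{Finite-Size Analysis}\label{sec:finite}

We first collect the functions in which the results are expressed. Throughout,
\[
g=1\quad(\beta=1),\qquad g=-2\quad(\beta=4),\qquad\text{so that } g^2=\beta .
\]
A \emph{triplet} $Y=(x,\sigma,\lambda)$ is a set of three points $y_a$ carrying
charges $e_a$,
\[
y_0=x,\quad y_{1,2}=x-\sigma\pm r,\quad r=i\sqrt\lambda;\qquad
e_0=1,\quad e_1=e_2=-\tfrac12 .
\]
Its total charge vanishes, and $\sum_ae_ay_a=\sigma$. We put
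\begin{equation}\label{F}
b=\sigma^2+\lambda,\qquad P=\sum_ae_ay_a^2=2x\sigma-\sigma^2+\lambda,\qquad
F_Y(z)=\prod_a(z-y_a)^{e_a}=\frac{z-x}{\sqrt{(z-x+\sigma)^2+\lambda}},
\end{equation}
with the branch $F_Y(\infty)=1$. Primes will always refer to a second triplet
$Y'$, at distance $q=x-x'$. For two triplets we define
\begin{equation}\label{MS}
M=M(Y,Y')=\frac{F_Y(y_0')^2}{F_Y(y_1')F_Y(y_2')},\qquad
S=-\frac1g\oint_{|z-x|=|q|/2}\frac{dz}{2\pi i}\,\big[F_Y(z)F_{Y'}(z)\big]^g .
\end{equation}
All circles are oriented counterclockwise. The last function depends on a
further parameter $\kappa$. With
\[
\eta=\sigma-\kappa,\qquad
\lambda_\vartheta=\lambda-\eta^2+2\eta r\cos\vartheta,\qquad
U_\vartheta=(x,\kappa,\lambda_\vartheta),
\]
it is the complete elliptic integral
\begin{equation}\label{W}
W=\frac2\pi\int_0^\pi d\vartheta\;\frac{M(Y,Y')^2}{M(U_\vartheta,Y')}
\sum_{a=0}^2e_a\,
\frac{\sigma+r\cos\vartheta-b/(x-y_a')}{(x-\kappa-y_a')^2+\lambda_\vartheta}.
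\end{equation}

Let $L$ be an upper bound for
$1+|\kappa|+|\sigma|+|\sigma'|+|\lambda|^{1/2}+|\lambda'|^{1/2}$. Since
$\kappa,\sigma,\sigma'$ will be real and bounded, we take
$L={\rm const}+|\lambda|^{1/2}+|\lambda'|^{1/2}$. The functions above are used
only for $|q|\ge C_0L$, where $C_0$ is a large constant. There $M$, $qW$ and
$S/q$ are holomorphic functions of the small variables
$\kappa/q,\ \sigma/q,\ \sigma'/q,\ \lambda/q^2,\ \lambda'/q^2$. (The
substitution $\vartheta\to\pi-\vartheta$ shows that $W$ is even in $r$.)
Moreover $M-1$, $W$ and $S-\sigma$ vanish if $\sigma=\lambda=0$, and also if
$\sigma'=\lambda'=0$. Their power series therefore give
\begin{equation}\label{est}
|M-1|+|qW|+\Big|\frac{S-\sigma}{q}\Big|\le
C\Big(\frac{|\sigma|}{|q|}+\frac{|\lambda|}{|q|^2}\Big)
\Big(\frac{|\sigma'|}{|q|}+\frac{|\lambda'|}{|q|^2}\Big).
\end{equation}
Similarly, for $|x-z|\ge C_0L$,
\begin{equation}\label{Fest}
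F_Y(z)^g=1+\frac{g\sigma}{x-z}+O\Big(\frac{\sigma^2+|\lambda|}{|x-z|^2}\Big).
\end{equation}

The variables $\lambda,\lambda'$ are integrated from $0$ to $\infty$ along the
ray
\begin{equation}\label{ray}
\arg\lambda=0\quad(\beta=1),\qquad \arg\lambda=3\pi/4\quad(\beta=4).
\end{equation}
On this ray ${\rm Re}(\lambda/g)\ge|\lambda|/3$ and
$|b|\ge(\sigma^2+|\lambda|)/3$. Hence, for fixed $\gamma>0$ and bounded real
$\sigma\ne0$,
\begin{equation}\label{jn}
\int\frac{|d\lambda|}{|b|^2}\,(|\sigma|+|\lambda|)^n\,e^{-\gamma|\lambda|}
\le C|\sigma|^{n-2},\qquad n=0,1,2 .
\end{equation}

The calculation rests on two properties of a differential operator. For any set
of points $y_a$ with charges $e_a\in\{1,-\frac12\}$, let
\begin{equation}\label{L}
\cL_y=\sum_a\frac1{e_aJ}\,\partial_aJ\partial_a
=\sum_a\frac{\partial_a^2}{e_a}+4\sum_{a\ne d}\frac{e_d}{y_a-y_d}\,\partial_a,
\qquad J=\prod_{a<d}(y_a-y_d)^{4e_ae_d}.
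\end{equation}
If the total charge is zero, $\cL_y$ annihilates every function of
$\sum_ae_ay_a$. We write $\cL$ for the operator belonging to the six points of
$Y$ and $Y'$. In triplet coordinates the measure $J\,dy$ is a constant times
$m\,dx\,d\sigma\,d\lambda\,dx'd\sigma'd\lambda'$, and
\begin{equation}\label{Lcoord}
m=\frac{M^2}{(bb')^2},\qquad
\cL=\frac1m\big[\partial_xm\partial_x+\partial_xm\partial_\sigma
+\partial_\sigma m\partial_x+4\partial_\lambda\lambda m\partial_\lambda
+\text{primed terms}\big].
\end{equation}
The first property is the known kernel identity for deformed Calogero operators
\cite{kernel}.

\begin{lemma}\label{kernel}
Let $\{y_a\}$ and $\{u_j\}$ be two sets of points with charges in
$\{1,-\frac12\}$, and let $\Pi=\prod_{a,j}(y_a-u_j)^{-2e_ae_j}$. Then
$\cL_y\Pi=\cL_u\Pi$.
\end{lemma}

\begin{proof}
Differentiating, and symmetrizing the first order term in $a,d$, we find
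\[
\frac{\cL_y\Pi}{\Pi}=
\sum_{a,\,j\ne l}\frac{4e_ae_je_l}{(y_a-u_j)(y_a-u_l)}
+\sum_{j,\,a\ne d}\frac{4e_je_ae_d}{(y_a-u_j)(y_d-u_j)}
+\sum_{a,j}\frac{4e_ae_j^2+2e_j}{(y_a-u_j)^2}.
\]
Exchanging the two sets exchanges the first two sums. It changes the last
numerator by $2(e_a-e_j)(2e_ae_j+1)$, which is zero.
\end{proof}

The second property takes the place of the missing group integral. We denote
the step function by $\Theta$.

\begin{lemma}\label{wave}
Let $\kappa,\sigma,\sigma'$ be real, $|q|>C_0L$ and $bb'\ne0$. Then
\begin{equation}\label{w}
w=\frac{\delta(\eta)}{M}-\Theta(-\eta)\,\frac{W}{M^2}
\qquad\text{satisfies}\qquad \cL w=0,
\end{equation}
as a distribution in $\sigma,\sigma'$ depending holomorphically on
$x,\lambda,x',\lambda'$.
\end{lemma}

\begin{proof}
The distribution $\cL w$ is a combination of $\Theta(-\eta)$, $\delta(\eta)$ and
$\partial_\eta\delta(\eta)$ with analytic coefficients. It is therefore enough
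to treat six distinct real points and small $\eta$.

Let $U=(v,\kappa,\lambda_U)$ be a real triplet close to $Y$, with points
$v,u_1,u_2$. Apply Lemma~\ref{kernel} to $Y\cup Y'$ and $U$. The only singular
factors of $\Pi$ are $(v-x)^{-2}$ and $(y_i-u_i)^{-1/2}$, $i=1,2$, and the
coefficients of both operators are regular. The lemma thus holds for all
boundary values of $\Pi$. Taking the jump in each of the three factors, it
holds for the distribution $\tilde\Pi$ in which they are replaced by
$\partial_v\delta(v-x)$ and $(y_i-u_i)_+^{-1/2}$.

Integrate $\tilde\Pi$ over $U$ against $J_U\,\varphi(\kappa)$, where $\varphi$
is a test function supported near $\sigma$. The integrand has compact support
near $Y$. The operator $\cL_u$ is symmetric with respect to $J_U$ and
annihilates $\varphi(\kappa)$. Hence $\cL$ annihilates the integral.

To evaluate the integral, put $v=x+\alpha$ and $b_U=\kappa^2+\lambda_U$. The
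measure is proportional to $d\alpha\,d\kappa\,d\lambda_U/b_U^2$, and
\[
\prod_{i,j=1}^2(u_i-y_j)
=\big[(\eta+\alpha-r)^2+\lambda_U\big]\big[(\eta+\alpha+r)^2+\lambda_U\big].
\]
The conditions $u_i<y_i$ mean that $\eta+\alpha<0$ and that $\lambda_U$ lies
between the two zeros of this product. We substitute
$\lambda_U=\lambda_\vartheta$, with $\eta$ replaced by $\eta+\alpha$. This turns
$d\lambda_U\,|\prod(u_i-y_j)|^{-1/2}$ into $d\vartheta$. Up to a constant, the
integral becomes
\[
\int d\kappa\,\varphi(\kappa)\,
\partial_\alpha\big[\Theta(-\eta-\alpha)\Psi(\alpha)\big]_{\alpha=0},\qquad
\Psi(\alpha)=\int_0^\pi\frac{d\vartheta}{\pi}\,
\frac{[(\sigma+\alpha)^2+\lambda][(\kappa-\alpha)^2+\lambda_U]}{b_U^2}\,\Phi,
\]
where
\[
\Phi=\frac1{M(U,Y')}=\prod_a\Big[\frac{n_a}{(v-y_a')^2}\Big]^{e_a},\qquad
n_a=(v-\kappa-y_a')^2+\lambda_U .
\]
At $\eta=0$ we have $\Psi(0)=1/M$. It remains to show that
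$\partial_\alpha\Psi(0)=W/M^2$.

Write $\Phi_v,\Phi_\lambda$ for the derivatives with respect to $v$ and
$\lambda_U$. The integrand of $\partial_\alpha\Psi(0)$ is
\[
\frac{b}{b_U}(\Phi_v-2\kappa\Phi_\lambda)+\frac{2\sigma\Phi}{b_U}
-2b(\eta-\kappa-r\cos\vartheta)\Big(\frac{\Phi}{b_U}\Big)_{\!\lambda}.
\]
Since $b(\eta-\kappa-r\cos\vartheta)+b_U(\sigma+r\cos\vartheta)
=-2\eta r^2\sin^2\vartheta$, this equals
\[
\frac{b}{b_U}(\Phi_v-2\kappa\Phi_\lambda)+2(\sigma+r\cos\vartheta)\Phi_\lambda
-2\,\partial_\vartheta\Big(\frac{r\sin\vartheta\;\Phi}{b_U}\Big).
\]
The last term integrates to zero. Inserting
\[
\Phi_\lambda=\Phi\sum_a\frac{e_a}{n_a},\qquad
\Phi_v-2\kappa\Phi_\lambda=-2b_U\Phi\sum_a\frac{e_a}{n_a(v-y_a')}
\]
in the other two terms gives $W/M^2$, by Eq.~(\ref{W}).
\end{proof}

We can now carry out the average over $V$.

\begin{theorem}\label{finite}
Let $\beta\in\{1,4\}$, $t>0$ and $k>k'>0$, and let $\ep_1,\dots,\ep_N$ be
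arbitrary real numbers. Put
\[
\kappa=tk,\qquad\kappa'=-tk',\qquad
f=\prod_{j=1}^NF_Y(ig\ep_j)^g,\qquad f'=\prod_{j=1}^NF_{Y'}(ig\ep_j)^g .
\]
For given $\sigma$ set $\sigma'=\kappa+\kappa'-\sigma$ and
\[
I_\sigma[\phi]=\iint\frac{d\lambda\,d\lambda'}{(bb')^2}
\oint_{|x|=\varrho}\frac{dx}{2\pi i}\oint_{|x'|=2\varrho}\frac{dx'}{2\pi i}\;
e^{-(P+P')/(2gt)}\,\phi,\qquad \varrho=C_0L+2\|H_0\|.
\]
Then
\begin{equation}\label{exact}
\big\langle Z(k)\overline{Z(k')}\big\rangle_V=\frac{\kappa\kappa'}{\beta}
\Big\{I_\kappa[Mff']-\int_{\kappa+\kappa'}^{\kappa}d\sigma\,
I_\sigma[Wff']\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Call the right-hand side $u(t,H_0)$. Since $f=\exp[g\tr\ln F_Y(igH_0)]$, it is
defined for every matrix $H_0$ of the symmetry class. The left-hand side solves
the flat heat equation $\partial_t=\cD$ on these matrices. On functions of the
eigenvalues \cite{Dyson},
\[
\cD=\frac1\beta\sum_j\partial_j^2+\sum_{j\ne l}\frac{1}{\ep_j-\ep_l}\,\partial_j .
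\]
A solution of at most exponential growth is determined by its initial value. We
check growth, initial value and equation for $u$. Constants in this proof may
depend on $N$, $k$, $k'$ and an upper bound for $t$.

\emph{a) Convergence and growth.} On the circles, the exponential is bounded by
$\exp[C\varrho-(|\lambda|+|\lambda'|)/(6t)]$. Thus Eq.~(\ref{jn}) applies, and
all bounds below carry a factor $e^{C\|H_0\|}$ which we omit. In the range of
integration $\sigma\ge t(k-k')>0$, but $\sigma'$ reaches zero. Whenever
$\phi=O(|x'|^{-2})$ at infinity, we may replace $e^{-x'\sigma'/(gt)}$ by
$e^{-x'\sigma'/(gt)}-1$, which gains a factor $|\sigma'|/t$. By
Eq.~(\ref{est}) this applies to $Wff'$, and $W=O(|\sigma'|+|\lambda'|)$. So
$I_\sigma[Wff']$ stays bounded as $\sigma'\to0$.

\emph{b) Initial value.} Write $M=1+(M-1)$. In the terms containing $M-1$ or $W$
we may replace $f$ by $f-1$, because the rest of the integrand is holomorphic in
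$|x|\le\varrho$. These integrands are then
$O((|\sigma|+|\lambda|)^2(|\sigma'|+|\lambda'|))$. By Eq.~(\ref{jn}) and part
a), they contribute $O(t)$ and $O(t^2)$ to $u$, respectively.

The remaining term is the product of
\begin{equation}\label{one}
\frac{\kappa}{g}\int\frac{d\lambda}{b^2}\oint\frac{dx}{2\pi i}\,
e^{-P/(2gt)}f\,\Big|_{\sigma=\kappa}
\end{equation}
and its primed copy. By Eq.~(\ref{Fest}),
$f=1+\sum_jg\kappa/(x-ig\ep_j)+O(\kappa^2+|\lambda|)$. The constant integrates
to zero, and the error contributes $O(t|\ln t|)$. In the middle term we rescale
$\lambda$ by $\kappa^2$ and use $\int d\lambda/(1+\lambda)^2=1$. It follows that
(\ref{one}) tends to $\sum_je^{-ik\ep_j}$ as $t\to0$. The primed copy tends to
$\sum_je^{ik'\ep_j}$. Hence $u$ attains the correct initial value, locally
uniformly in $H_0$.

\emph{c) Heat equation.} Give the points $ig\ep_j$ the charge $-g/2$. Their
operator (\ref{L}) is $(2/g)\cD$, so Lemma~\ref{kernel} yields
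\begin{equation}\label{dual}
\cD(ff')=\tfrac g2\,\cL(ff').
\end{equation}
Next let $\hat w=\delta(\sigma+\sigma'-\kappa-\kappa')\,w$. The six points have
total charge zero, and $w$ is invariant under their common translation. Hence
Lemma~\ref{wave} implies $\cL\hat w=0$. Define
\[
\psi=t^2e^{-(P+P')/(2gt)}\,\hat w .
\]
From Eq.~(\ref{L}) we have $\cL(P+P')=12-4\sum_ae_a^2=0$, the sum running over
all six points. Therefore
\[
\Big(\partial_t-\frac g2\cL\Big)\psi=t\,e^{-(P+P')/(2gt)}
\Big(2+\kappa\partial_\kappa+\kappa'\partial_{\kappa'}
+\sum_ay_a\partial_a\Big)\hat w=0,
\]
because $\hat w$ is homogeneous of degree $-2$ in $(y,\kappa,\kappa')$.

Now $u=-(kk'/\beta)\int m\,\psi\,ff'$, where the integral runs over the circles,
the rays and the half-plane $\sigma'<0$. Let $u_\gamma$ be the same integral
with a smooth monotone cutoff $\zeta(\sigma')$, equal to $1$ for
$\sigma'<-2\gamma$ and to $0$ for $\sigma'>-\gamma$. We integrate by parts using
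Eq.~(\ref{Lcoord}). The circles are closed, and their radii may be held fixed
locally. The boundary terms in $\lambda,\lambda'$ vanish at zero because of the
factors $\lambda,\lambda'$, and at infinity because of the exponential. With
Eq.~(\ref{dual}) we obtain
\[
(\partial_t-\cD)u_\gamma=-\frac{gkk'}{2\beta}\int m\,\psi\,
\big[\cL(\zeta ff')-\zeta\cL(ff')\big]
=-\frac{gkk'}{\beta}\int m\,\psi\;\frac{d\zeta}{d\sigma'}\,
\frac{f}{M}\,\partial_{x'}(Mf').
\]
For small $\gamma$ only the $W$ term of $\psi$ contributes. Both $W$ and
$\partial_{x'}(Mf')$ are $O(|\sigma'|+|\lambda'|)$, so the $\lambda'$ integral
is bounded by Eq.~(\ref{jn}) with $n=2$. The $x'$ integral supplies a further
factor $|\sigma'|$, as in part a). The right-hand side is thus $O(\gamma)$,
locally uniformly in $t>0$ and $H_0$. Since $u_\gamma\to u$ locally uniformly,
$u$ solves the heat equation weakly, and hence classically.
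\end{proof}

The same argument with a single triplet, and
$\psi=t\,e^{-P/(2gt)}\delta(\sigma-\kappa)$, shows that (\ref{one}) equals
$\langle Z(k)\rangle_V$. The splitting $M=1+(M-1)$ therefore corresponds to the
decomposition $R=R_1+R_2$ of Ref.~\cite{AJS}. The term $1$ is the product of
the $V$-averages, and the terms $M-1$ and $W$ form the covariance over $V$.

\section{Results in the Critical Regime}\label{sec:limit}

In Eq.~(\ref{exact}) the unperturbed levels enter only through a product over
$j$, so their average factorizes. To state the outcome we specialize the
functions $M$, $S$ and $W$ to
\begin{equation}\label{special}
Y=(q,\sigma,\lambda),\qquad Y'=(0,-\sigma,\lambda'),\qquad\kappa=1 .
\end{equation}
Contracting the circle in Eq.~(\ref{MS}) gives, with
$\omega=\sigma-i\sqrt\lambda\cos\vartheta$,
\begin{equation}\label{Sexpl}
S=\int_0^\pi\frac{d\vartheta}{\pi}\,
\frac{\omega\,(q-\omega)}{\sqrt{(q-\omega-\sigma)^2+\lambda'}}\quad(\beta=1),
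\qquad
S=\sigma-\frac{2\sigma^2}{q}+\frac{\sigma(b+b')}{q^2}-\frac{bb'}{q^3}
\quad(\beta=4),
\end{equation}
where the root behaves as $q$ at infinity. For $B>0$ let
\begin{equation}\label{R}
\cR_\sigma[\phi]=\iint
\frac{d\lambda\,d\lambda'}{(\sigma^2+\lambda)^2(\sigma^2+\lambda')^2}
\oint\frac{dq}{2\pi i}\,
\exp\Big\{-\frac Bg\Big(\sigma q-\sigma^2+\frac{\lambda+\lambda'}2\Big)\Big\}\,
\phi .
\end{equation}
The $q$ integral is done first, over any circle of radius at least $C_0L$. The
variables $\lambda,\lambda'$ run along the ray (\ref{ray}).

\begin{theorem}\label{limit}
Consider the model (\ref{model}) with $\beta\in\{1,4\}$, a density $p$ in the
Schwartz class, and variance $t_N\to t>0$. Let $k_N\to k>0$ and
$N(k_N-k_N')\to\xi\in\mathbb R$. Then
\begin{equation}\label{conv}
\lim_{N\to\infty}\frac1N
\Big\langle\big\langle Z(k_N)\overline{Z(k_N')}\big\rangle_V\Big\rangle_\ep
=\int dE\;e^{-i\xi E}\,p(E)\,K_\beta\big(2\pi p(E)\,tk,\;tk^2\big),
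\end{equation}
where
\begin{equation}\label{K}
\boxed{\;K_\beta(A,B)=\frac1{gA}\Big\{\cR_1\big[M\,(1-e^{-AS})\big]
-\int_0^1d\sigma\;\cR_\sigma\big[W\,(1-e^{-AS})\big]\Big\}\;}
\end{equation}
(extended to $A=0$ by continuity). After the $q$ integration, the remaining
integrals converge absolutely.
\end{theorem}

The choice $k_N=k_N'$ gives the usual form factor $\langle|Z(k)|^2\rangle/N$.
The dependence on $\xi$ identifies $K_\beta$ as the form factor of the levels
near the energy $NE$. In terms of $c$ and of the time $\tau=k/(2\pi\rho)$,
measured in units of the Heisenberg time, its arguments are
\begin{equation}\label{AB}
A=2\pi\tau/c,\qquad B=2\pi\tau^2/c .
\end{equation}

\begin{proof}
We may assume $k_N>k_N'$. The opposite order follows by complex conjugation,
and equality follows by continuity in $k_N'$ at each fixed $N$. We drop the
index $N$ and use Eq.~(\ref{exact}). From now on constants do not depend on $N$.

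Put $x=igX$, $x'=igX'$, $Q=X-X'$, $\nu=-\sigma'/t>0$ and $h=C_0L$. The part of
the exponential that depends on $x,x'$ is $e^{-i(k-k')X-i\nu Q}$. We shall move
the contours to the lines
\begin{equation}\label{lines}
{\rm Im}\,X=h,\qquad {\rm Im}\,Q=2h+1/\nu,
\end{equation}
on which this factor is $O(e^{CL})$. The lines do not depend on the $\ep_j$, and
on them
\[
\langle ff'\rangle_\ep=\Big(1+\frac\Lambda N\Big)^N,\qquad
\Lambda=\int d\ep\;p(\ep/N)\,\big\{[F_YF_{Y'}]^g(ig\ep)-1\big\}.
\]
Let $G(z)=\int dE\,p(E)/(z-E)$. Off the real axis $G$ is bounded, with
$G=1/z+O(|z|^{-2})$ and $dG/dz=O((1+|z|)^{-2})$. Equation (\ref{Fest}) gives
\begin{equation}\label{Lam}
\Lambda=-i\sigma G(X/N)-i\sigma'G(X'/N)+\Lambda_{\rm r},\qquad
|\Lambda_{\rm r}|\le CL,\qquad \int|\Lambda_{\rm r}|\,|dX|\le CNL ,
\end{equation}
the integral being taken at fixed $Q$. In particular $|\Lambda|\le CL$ and
$\int|\Lambda|^2|dX|\le CNL^2$.

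\emph{a) The terms $\phi=M-1$ and $\phi=W$.} Deform the $X$ circle into the
boundary of a large half-disc below the line ${\rm Im}\,X=h$. Replace $ff'$ by
\[
D=ff'-1+\frac{iN(\sigma+\sigma')}{X-ih-iN}.
\]
The added terms are holomorphic in the half-disc and do not change the integral.
Since $\phi=O(Q^{-2})$, the $X'$ circle can be opened into the line
${\rm Im}\,Q=2h+1/\nu$. On the arc of the half-disc, $D$ is bounded, and it
tends to zero at fixed $Q$ as the radius grows. As $k>k'$, Jordan's lemma
removes the arc. The two contour integrals thus become
\begin{equation}\label{opened}
-\frac{\beta}{4\pi^2}\int dQ\,e^{-i\nu Q}\,\phi\int dX\,e^{-i(k-k')X}D .
\end{equation}
The last term of $D$ cancels the $1/X$ tail of $ff'-1$. At fixed $N$ the
integral of $|D|$ over $X$ therefore grows only logarithmically in $Q$ and in
the $\ep_j$, and we may average under the integrals.

We use Eq.~(\ref{Lam}), the inequality
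$|(1+\Lambda/N)^N-1-\Lambda|\le|\Lambda|^2e^{|\Lambda|}$, and the bound
$\int dE\,|G(E+z)-(E-i)^{-1}|\le C\ln(2+|z|)$. They give
\begin{equation}\label{dom}
\frac1N\int|\langle D\rangle_\ep|\,|dX|\le Ce^{CL}\ln(2+|Q|).
\end{equation}
For $\phi=M-1$, Eqs.~(\ref{est}) and (\ref{dom}) provide an integrable majorant.
For $\phi=W$ we have $1/|Q|\le C|\sigma'|\le C\sigma$, and so
$|W|\le CL^4\sigma|\sigma'|\,|Q|^{-3}$. The $Q$ integral of
$|Q|^{-3}\ln(2+|Q|)$ is at most $C\sigma'^2\ln(2+1/|\sigma'|)$, and the
integrals over $\lambda,\lambda'$ cost $C(\sigma\sigma')^{-2}$. What remains is
at most $C\ln(2+1/|\sigma'|)$, which is integrable in $\sigma'$. Hence the limit
may be taken at fixed $\sigma',\lambda,\lambda',Q$.

For such fixed values $\sigma+\sigma'=O(1/N)$. The function
\[
[F_YF_{Y'}]^g(ig\ep)-1+\frac{i(\sigma+\sigma')}{X-\ep}
\]
depends on $X$ and $\ep$ only through $X-\ep$, and it is $O(|X-\ep|^{-2})$.
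Closing the contour in the upper half-plane shows that its integral over $\ep$
tends to $-2\pi S$. At $X=NE+ih$, the quantity
$\Lambda+i(\sigma+\sigma')G(X/N)$ is the convolution of $p$ with this function,
contracted by a factor $N$. It therefore tends to $-2\pi p(E)S$, uniformly and
in $L^1(dE)$. Consequently $\Lambda$ has the same limit, uniformly and in
$L^2(dE)$, and
\begin{equation}\label{point}
\frac1N\int dX\,e^{-i(k-k')X}\langle D\rangle_\ep\longrightarrow
\int dE\,e^{-i\xi E}\big(e^{-2\pi p(E)S}-1\big).
\end{equation}

\emph{b) The term $\phi=1$.} Here $\sigma=\kappa$, and the contour integrals
factorize. Integrating by parts once in each replaces $ff'$ by
$\partial_X\partial_{X'}(ff')/(kk')$. Both contours can then be opened into the
lines (\ref{lines}), with absolute convergence. The average of the
differentiated product is
\begin{equation}\label{dd}
\Big(1+\frac\Lambda N\Big)^{N-1}\partial_X\partial_{X'}\Lambda
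+\frac{N-1}N\Big(1+\frac\Lambda N\Big)^{N-2}
\partial_X\Lambda\;\partial_{X'}\Lambda .
\end{equation}
Write $\Lambda=\Lambda_+(X)+\Lambda_-(X')+\Lambda_0$, where the three parts come
from $F_Y^g-1$, from $F_{Y'}^g-1$ and from their product.

In $\partial_X\Lambda_+$ the derivative can be moved onto $p$. As in
Eq.~(\ref{Lam}), its $L^1$ norm is then at most $CL$, and the same holds for
$\partial_{X'}\Lambda_-$. We also have $|F_Y^g-1|\le CL/|X-\ep|$ and
$|\partial_XF_Y^g|\le CL/|X-\ep|^2$, and likewise for $Y'$. Thus
$\int|\partial_X\Lambda_0|\,|dX|\le CL\ln N$ at fixed $X'$, and symmetrically.
All terms of (\ref{dd}) that contain a derivative of $\Lambda_\pm$ therefore
contribute $O(\ln N)$, and they disappear after division by $N$.

The same bounds on $F_Y^g$ and $F_{Y'}^g$ give, at fixed $Q$,
\[
|\partial_{X'}\Lambda_0|\le\frac{CL}{|Q|},\qquad
\frac1N\int|\partial_X\Lambda_0|\,|dX|\le\frac{CL}{|Q|},\qquad
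\frac1N\int|\partial_X\partial_{X'}\Lambda_0|\,|dX|\le\frac{CL}{|Q|^2}.
\]
The other terms of (\ref{dd}) thus have the majorant $Ce^{CL}|Q|^{-2}$. They
converge by the convolution argument of part a). The limit of $\Lambda_0$
differs from $-2\pi p(E)S$ by a term independent of $Q$. We obtain the
right-hand side of Eq.~(\ref{point}), acted on by $-k^{-2}\partial_Q^2$.

\emph{c) Collecting terms.} Each limiting integrand is $e^{-i\nu Q}$ times a
function that is holomorphic for $|q|\ge C_0L$ and $O(Q^{-2})$. We close the $Q$
contour downwards, which replaces $\int dQ$ by $-(2\pi/g)\oint dq/(2\pi i)$. On
the closed contour the operator $-k^{-2}\partial_Q^2$ of part b) acts as the
identity, so the terms $1$ and $M-1$ recombine.

Finally we rescale $q,\sigma$ by $\kappa=tk$ and $\lambda,\lambda'$ by
$\kappa^2$. The exponential becomes that of Eq.~(\ref{R}) with $B=tk^2$, and
$2\pi p(E)S$ becomes $AS$. The prefactor of $1-e^{-AS}$ is
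$1/(2\pi g\kappa)=p(E)/(gA)$. This proves Eqs.~(\ref{conv}) and (\ref{K}).
Absolute convergence follows from the majorants above.
\end{proof}

We next extract the regime that is accessible to diagrams.

\begin{corollary}
For $\beta\in\{1,4\}$ and $B\to0$, uniformly for bounded $A\ge0$,
\begin{equation}\label{expansion}
K_\beta(A,B)=e^{-A}+\frac{2B}{\beta A}\big[1-(1+A)e^{-A}\big]
+\frac{AB}{2}\,e^{-A}+O(B^2\ln^2B).
\end{equation}
\end{corollary}

\begin{proof}
Use the circle $|q|=C_1[L+1/(B\sigma)]$ with $C_1$ large. By Eq.~(\ref{est}),
$|S|\le C(1+B|\lambda|/C_1)$ on it. The factors $e^{A|S|}$ and $e^{B\sigma|q|}$,
and any fixed power of $1+L^2/|q|$, are then absorbed by the exponential decay
in $\lambda,\lambda'$. Up to such factors $|qW|\le CB^2\sigma^4$, while each
$\lambda$ integral costs $C/\sigma^2$. So the $W$ term is $O(B^2)$.

At $\sigma=1$ the power series of $M$ and $S$ begin with
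\[
M=1-\frac2{q^2}+\dots,\qquad
S=1+\frac gq+\frac{g(g+2)-g(b+b')/2}{q^2}+\dots
\]
Up to the same factors, the remainders are
$O((1+|\lambda|)(1+|\lambda'|)|q|^{-3})$. This holds as well for the remainder
of $M(1-e^{-AS})/A$ after order $q^{-2}$, which therefore contributes
$O(B^2\ln^2B)$. The retained terms, multiplied by $e^{-Bq/g}$, have the residue
\[
ge^{-A}\Big(1+\frac{Bb}{2g}\Big)\Big(1+\frac{Bb'}{2g}\Big)
-Be^{-A}\Big(g+2-\frac{gA}2\Big)+\frac{2B}{gA}(1-e^{-A})+O(B^2|bb'|).
\]
The integral of $b^{-2}e^{-B\lambda/(2g)}$ over $\lambda$ is $1+O(B|\ln B|)$.
With the extra factor $1+Bb/(2g)$ the integrand is a derivative, and the
integral is exactly $1$. Multiplying by $e^{B/g}/g$ and using $1+1/g=2/\beta$
gives Eq.~(\ref{expansion}).
\end{proof}

With Eq.~(\ref{AB}), the expansion can be read in three ways.
\begin{itemize}
\item At fixed $c$ and $\tau\to0$ it gives $K_\beta=1-2\pi\tau/c+O(\tau^2)$. The
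level compressibility, defined as the limit of $K_\beta$ for $\tau\to0$, equals
$1$ for every $c$. The slope does not depend on $\beta$. It is the one that
corresponds to the tail $1/(\pi cs^2)$ of Ref.~\cite{AJS}.
\item For $c\to0$ at fixed $\tau/c$, the leading term $e^{-A}$ is the Fourier
transform of the Lorentzian $R_1$ of Ref.~\cite{AJS}. The second term is
$2/\beta$ times the transform of their $R_2$. The third term is of the same
order as the second and has no counterpart in their formula.
\item The part linear in $A$ is $-A[1-(\frac12+\frac1\beta)B]$. As a check, this
agrees to the order shown with the contribution
$-2\pi\rho\,\langle|V_{12}|J_1(2k|V_{12}|)\rangle$ of isolated pairs of levels,
where $J_1$ is the Bessel function.
\end{itemize}

We close with the relation to other exact methods. A triplet plays the role of
the three radial variables in Efetov's integrals \cite{Efetov}. The idea of
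transferring Dyson's diffusion to a few such variables is due to Guhr
\cite{Guhr}, and related dualities appear in Ref.~\cite{duality}. For
$\beta=1,4$ its use has been hindered by the complexity of the diffusion kernel,
a supergroup integral studied by Guhr and Kohler \cite{GK}. Producing
eigenfunctions by integrating a kernel like $\Pi$ is also a standard device
\cite{AMOS}. The new steps are the explicit solution (\ref{w}), which is all
that the two-level problem requires of the diffusion kernel, and the choice of
contours on which the resulting integral converges and solves the heat equation.
Equation (\ref{exact}) is the analogue for $\beta=1,4$ of the unitary contour
integral of Refs.~\cite{BH,KS}.

\section{Conclusions}

We have determined the form factor of the critical Rosenzweig-Porter model for
Gaussian orthogonal and symplectic perturbations of independent levels with a
Schwartz density. One expression, Eq.~(\ref{K}), covers both symmetry classes,
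all couplings and all positive times. The classes differ only in the value of
$g$ and in the ray (\ref{ray}). The Poisson average produces the exponent $S$,
which is rational in the symplectic case and a complete elliptic integral in the
orthogonal case. The unit compressibility and the broadened autocorrelation
found for the unitary class persist, as anticipated in Ref.~\cite{AJS}.

Theorem~\ref{finite} holds for any $H_0$, so it can also serve for transitions
that start from other spectra. We have not extracted from Eq.~(\ref{K}) the
approach to Wigner-Dyson statistics at fixed $\tau$, which calls for a saddle
point analysis. Higher correlation functions, the spacing distribution and
non-Gaussian perturbations lie outside the present results.

\end{document}
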